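# What Continual Prediction Rewards Cost at the Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that gathers information about a fixed unknown variable can be rewarded for its prediction at every step or only at the last. Satsangi et al. (2020) report that the first choice trains faster. The two choices also have different optimal policies. This paper determines how much the continually rewarded optimum can lose at the deadline $T$, in accuracy or in information.

With no assumption on the sensors, it obtains a fraction $1-(1-1/k)^{T-k+1}$ of the best gain available in $k\le T$ steps. For open-loop sensing with submodular gain, it obtains a fraction $(3T-1)/(4T-2)>3/4$ of the best $T$-step gain. When the best terminal error decays as $e^{-\alpha T}$, its worst-case error is $e^{-(1+o(1))\sqrt{2\alpha T}}$. All three results are sharp, and a square-root exponent already occurs with two labels and two sensors. If the per-step rewards may be reweighted within a large factor $M$, the best exponent is asymptotic to $\sqrt{2\alpha T\log M}$. Pulsed weights attain it, and increasing weights do not.

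## 1 Introduction

An agent that senses in order to make a decision is usually judged when the decision is due. A visual attention model, for example, inspects $T$ glimpses of an image and then names its class [13]. Reinforcement learning can express this goal by a *terminal* reward, paid if the last prediction is correct.

Satsangi, Lim, Whiteson, Oliehoek and White [17] advocate a *continual* reward. Their deep anticipatory networks (DANs) predict after every observation and are paid for each correct prediction. They show that the expected prediction reward approximates the negative entropy of the belief. They also find that continual rewards speed up learning, even when the label never changes and only the last prediction is evaluated.

Two substitutions separate this objective from information gain. The first replaces entropy by prediction error, and [17] bounds its effect. The second concerns time. One-step information gains telescope, so their sum depends only on the final entropy. Continual rewards instead measure the area under the whole uncertainty curve. An agent that minimizes this area may keep postponing a slow but decisive investigation, even if entropy is represented exactly.

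In this paper we determine the worst-case effect of the second substitution. Our guarantees come from one observation: when the unknown variable is fixed, an optimal policy must prefer its own continuation to starting any other policy afresh. We solve the resulting inequalities and construct sensing problems on which the solutions are attained.

The outcome depends on the precision required. Continual rewards recover all but a fraction $\epsilon$ of the best $k$-step gain once the horizon reaches $k(1+\log(1/\epsilon))$. Guarantees of this form are familiar for submodular objectives, but here no submodularity is needed. When very small errors matter, however, continual rewards can require a quadratically longer horizon.

Finally, we determine how far reweighting the rewards can repair this, and we show both kinds of loss in elementary models of sensor selection and attention.

## 2 Problem Setting

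A hidden state $X$ is drawn once and stays fixed. The target $y$ is a function of $X$. At each step $t=1,\dots,T$ the agent takes an action $a\in\mathcal A$ and receives an observation drawn from $\Pr(\cdot\mid X,a)$, independently of the past given $X$ and $a$. All sets are finite, and actions may be repeated. Policies may be adaptive and randomized. In visual attention, $X$ is a labelled image and an action reveals a glimpse.

Let $\mathbf b_t$ be the posterior of $y$ after $t$ steps. A *loss* is a nonnegative concave function $\ell$ of this posterior. The main examples are the entropy $H(\mathbf b)$ and the 0-1 prediction error $1-\max_i b_i$. Write
$$L_t(\pi)=\mathbb E_\pi\,\ell(\mathbf b_t),\qquad L_k^*=\min_\pi L_k(\pi).$$
Thus $L_k^*$ is what a terminal reward achieves with horizon $k$. The *gain* after $t$ steps is $L_0-L_t$. For entropy, this is the information gain.

A *schedule* is a list of weights $w_1,\dots,w_T>0$, extended by $w_t=0$ for $t>T$. A policy is *$w$-optimal* if it minimizes the cost $\sum_t w_tL_t(\pi)$. A *continual optimum* is a $w$-optimal policy for $w_1=\dots=w_T=1$. With the 0-1 loss, this is the policy sought by an undiscounted DAN whose predictor is Bayes optimal. Logarithms are natural.

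## 3 A Connection between Continual and Terminal Rewards

This section bounds the final loss of a continual optimum in terms of the terminal optima $L_k^*$. We begin with a summary.

**Informal Theorem Statement:** A continual optimum may obtain only a fraction $1/T$ of the best terminal gain. Each step of horizon beyond $k$ shrinks its worst-case shortfall from the best $k$-step gain by a factor $1-1/k$. Exponential decay of the error survives only with a square root in the exponent.

### 3.1 Main Theoretical Results

We use two standard facts.

**Property 1:** Conditioning on more observations cannot increase the expected loss. This is Jensen's inequality for the concave function $\ell$.

**Property 2:** Suppose that after step $s$ the agent starts a policy $\pi'$, ignoring earlier observations when choosing actions. Then $X$ and the new history have the same joint law as in a run of $\pi'$ from time zero.

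Let the cost of $\pi$ be within $\delta$ of the minimum, and write $L_t=L_t(\pi)$. Consider following $\pi$ for $s$ steps and then starting a policy that attains $L_k^*$. By the two properties, the loss is at most $L_s$ during the next $k-1$ steps and at most $L_k^*$ afterwards. Hence, for $0\le s<T$ and $1\le k\le T$,
$$\sum_{t>s}w_tL_t\le L_s\sum_{u=1}^{k-1}w_{s+u}+L_k^*\sum_{u\ge k}w_{s+u}+\delta. \tag{1}$$

We solve a more general family of inequalities. A *profile* is a sequence $1=q_0\ge q_1\ge\dots\ge0$. The number $q_u$ will be the fraction of the shortfall that remains $u$ steps after a restart. Define
$$\theta_s=\frac{\sum_{u\ge0}w_{s+u}\,q_{u+1}}{\sum_{u\ge0}w_{s+u}\,q_u},\qquad \Gamma=\prod_{s=1}^T\theta_s. \tag{2}$$

**Lemma 1.** *Suppose real numbers $g_0,\dots,g_T$ satisfy*
$$\sum_{t>s}w_tg_t\le g_s\sum_{u\ge1}w_{s+u}q_u+\delta\qquad(0\le s<T).$$
*Then $g_T\le\Gamma g_0+\delta/w_T$.*

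*Proof.* Put $c_s=\sum_{u\ge1}w_{s+u}q_u$. Then $c_T=0$ and $\theta_s=c_{s-1}/(w_s+c_s)$. Put $F_s=\sum_{t>s}w_tg_t-\delta$, so that the hypothesis reads $F_s\le c_sg_s$. For $1\le s<T$,
$$c_sF_{s-1}=w_sc_sg_s+c_sF_s\ge(w_s+c_s)F_s.$$
Therefore
$$w_Tg_T-\delta=F_{T-1}\le c_0g_0\prod_{s=1}^{T-1}\frac{c_s}{w_s+c_s}=w_T\Gamma g_0. \qquad\square$$

To prove sharpness we work with set functions. For a sequence of $T$ actions, let $S_t$ be the set of actions used in its first $t$ steps. Its *$f$-cost* is $\sum_tw_tf(S_t)$. The next lemma turns a set function into a sensing problem by the standard device of additive secret sharing [2].

**Lemma 2.** *Let $f:2^{\mathcal A}\to[0,1]$ be nonincreasing, with $f(\emptyset)=1$. There is a problem with two labels, whose observations are fixed functions of $X$, in which the following holds for both entropy and the 0-1 loss.*

*Each policy $\pi$ corresponds to a distribution over action sequences for which $L_t(\pi)=L_0\,\mathbb Ef(S_t)$ for all $t$, and each fixed sequence corresponds to itself. In particular, the distribution of a $w$-optimal policy is supported on sequences of minimum $f$-cost.*

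*Proof.* Let $y$ be uniform on $\{1,2\}\subset\mathbb Z_3$, and let $U$ be independent and uniform on $[0,1]$. For each nonempty $S\subseteq\mathcal A$, set $\sigma_S=y$ if $U>f(S)$, and $\sigma_S=0$ otherwise. Independently for each $S$, draw shares $(x_{S,a})_{a\in S}$ uniformly from the vectors over $\mathbb Z_3$ with sum $\sigma_S$. The hidden state consists of $y$ and all the shares. Action $a$ reveals $(x_{S,a})_{S\ni a}$.

Call a history *blank* if every fully observed vector of shares sums to zero. A history that is not blank determines $y$.

Compare with a dummy problem in which every $\sigma_S$ is zero. A proper subset of the shares of $\sigma_S$ is uniform whatever $\sigma_S$ is. Since $f$ is nonincreasing, the likelihood given $(y,U)$ of a blank history with action set $S_t$ is therefore its dummy likelihood times $\mathbf 1\{U\le f(S_t)\}$.

It follows that blank histories leave $y$ uniform. Their total probability at time $t$ is $\mathbb Ef(S_t)$, where the sequence is generated by running $\pi$ in the dummy problem. $\square$

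**Lemma 3.** *Let $2\le k\le T$. Suppose $q_u>0$ exactly when $u<k$, and $q_{u+1}/q_u$ is nonincreasing for $u<k$. Take disjoint action sets $B$ and $O$ of sizes $T$ and $k$, and put*
$$g_b=\theta_1\cdots\theta_b,\qquad f(S)=g_{|S\cap B|}\;q_{|S\cap O|}.$$
*Then playing all of $B$ minimizes the $f$-cost. If $g_T$ is decreased by any positive amount, only such sequences minimize it.*

*Proof.* Deleting repeated actions and padding with unused ones cannot raise the cost, so assume there are no repetitions. After $b$ actions from $B$ and $o$ from $O$, define the potential
$$V(b,o)=g_b\sum_{u\ge o}w_{b+1+u}\,q_{u+1}.$$
It vanishes when $b+o=T$.

For a step in $O$, the cost of the step plus the new potential equals $V(b,o)$. For a step in $B$, it equals
$$g_b\,\theta_{b+1}\sum_{u\ge o}w_{b+1+u}\,q_u. \tag{3}$$
By (2), $\theta_{b+1}$ is the average of the ratios $q_{u+1}/q_u$ with weights $w_{b+1+u}q_u$. Restricting this average to $u\ge o$ cannot increase it. So (3) is at least $V(b,o)$, with equality when $o=0$. When $o=k$, both are zero.

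Every sequence thus costs at least $V(0,0)$, and playing all of $B$ costs exactly that. Decreasing $g_T$ lowers the cost of these sequences and of no others. $\square$

**Theorem 1.** *For any schedule and any $1\le k\le T$, let*
$$\Gamma_k(w)=\prod_{t=k}^T\left(1-\frac{w_t}{w_{t-k+1}+\dots+w_t}\right).$$
*In every problem and for every loss, a policy whose cost is within $\delta$ of the minimum satisfies*
$$L_T-L_k^*\le\Gamma_k(w)\,(L_0-L_k^*)+\delta/w_T.$$
*No smaller nonnegative constant can replace $\Gamma_k(w)$. This remains so for $\delta=0$, two labels, either entropy or the 0-1 loss, and the most favourable choice among optimal policies.*

*Proof.* Take $q_u=\mathbf 1\{u<k\}$ and $g_t=L_t-L_k^*$. Then (1) is the hypothesis of Lemma 1. Formula (2) gives
$$\theta_s=1-\frac{w_{s+k-1}}{w_s+\dots+w_{s+k-1}},$$
so $\Gamma=\Gamma_k(w)$. This proves the bound.

For $k=1$ the constant is zero. For $k\ge2$, use Lemma 3 with $g_T$ replaced by $(1-\eta)\Gamma_k(w)$, and then Lemma 2. Playing $O$ shows that $L_k^*=0$, while every optimal policy has $L_T=(1-\eta)\Gamma_k(w)L_0$. Let $\eta\downarrow0$. $\square$

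**Corollary 1 (Continual Rewards).** *Every continual optimum satisfies the sharp bound*
$$L_0-L_T\ge\Big(1-\big(1-\tfrac1k\big)^{T-k+1}\Big)(L_0-L_k^*).$$

At $k=T$ the fraction is only $1/T$, because the competing policy may yield nothing until its last step. Diminishing returns rule this out.

Suppose observations are fixed functions of $X$, with any noise included in $X$. Let $L(S)$ be the expected loss after observing the set $S$. Call the problem *submodular* if $L_0-L(S)$ is a submodular function of $S$. This holds for entropy when the observations are conditionally independent given $y$ [11]. An *open-loop* policy fixes its action sequence in advance. Let $L_k^\circ=\min_{|S|=k}L(S)$.

**Theorem 2.** *In a submodular problem, let $k\le\min(T,|\mathcal A|)$. Every sequence that minimizes $\sum_{t=1}^TL_t$ among open-loop policies satisfies*
$$L_T-L_k^\circ\le\frac{k-1}{4k-2}\left(\frac{k-1}{k+1}\right)^{T-k}(L_0-L_k^\circ).$$
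*The constant is sharp in the same sense as in Theorem 1. For $k=T$, the fraction of the optimal gain that is guaranteed is exactly $(3T-1)/(4T-2)$.*

*Proof.* Let $O$ attain $L_k^\circ$. After step $s$, switch to playing $O$ in uniformly random order. By submodularity, the expected gains of these $k$ steps are nonincreasing. They sum to $L_s-L(S_s\cup O)\ge L_s-L_k^\circ$. The expected loss $u$ steps after the switch is therefore at most
$$L_k^\circ+q_u(L_s-L_k^\circ),\qquad q_u=(1-u/k)_+.$$
No switch can lower the cost, so Lemma 1 applies with $g_t=L_t-L_k^\circ$ and $\delta=0$.

With $r=\min(k,T-s+1)$, summing the arithmetic progressions in (2) gives
$$\theta_s=\frac{2k-r-1}{2k-r+1}.$$
The factors with $r=1,\dots,k$ telescope to $(k-1)/(4k-2)$. Each of the other $T-k$ factors equals $(k-1)/(k+1)$. This proves the bound.

For sharpness, let $k\ge2$ and take $f$ from Lemma 3. The numbers $\theta_s$ lie in $(0,1)$ and are nondecreasing in $s$. Hence $g_b-g_{b+1}=g_b(1-\theta_{b+1})$ is strictly decreasing, and remains so after a small decrease of $g_T$.

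The marginal gains of $1-f$ are $(g_b-g_{b+1})q_o$ for an element of $B$ and $g_b/k$ for an element of $O$. Both are nonincreasing in $b$ and $o$, so $1-f$ is submodular. Apply Lemma 2 as before. $\square$

We now turn to small errors. Fix $\alpha>0$ and consider problems satisfying
$$L_k^*\le Ce^{-\alpha k}\qquad(0\le k\le T). \tag{4}$$
Let $\Lambda(w)$ be the largest number such that, for every problem, loss and $C$ satisfying (4), every $w$-optimal policy has $L_T\le Ce^{-\Lambda(w)}$. A terminal reward guarantees the exponent $\alpha T$. The next lemma supplies upper bounds on $\Lambda(w)$.

**Lemma 4.** *Let $1=g_0\ge g_1\ge\dots\ge g_T>0$. Suppose that*
$$\sum_{t>s}w_tg_t<g_s\sum_{u=1}^{k-1}w_{s+u} \tag{5}$$
*whenever $s\ge0$, $k\ge1$, $s+k\le T$ and $e^{-\alpha k}<g_{s+k}$. Then there is a two-label problem satisfying (4) with $C=L_0$ in which every $w$-optimal policy has $L_T\ge L_0g_T$. This holds for both entropy and the 0-1 loss.*

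*Proof.* Take a set $B$ of $T$ actions and blocks $O_1,\dots,O_T$ with $|O_k|=k$, all disjoint. Apply Lemma 2 to
$$f(S)=\min\Big(\{g_{|S\cap B|}\}\cup\{e^{-\alpha k}:O_k\subseteq S\}\Big).$$
Playing $O_k$ gives (4). It remains to show that any sequence with $f(S_T)<g_T$ costs more than playing $B$.

From such a sequence, delete repetitions and elements of unfinished blocks. Move the elements of each finished block next to its last element, and pad the sequence with unused elements of $B$. No element of $B$ and no block completion is delayed, so no $f(S_t)$ increases.

Call a block occupying steps $s+1,\dots,s+k$ *leading* if $e^{-\alpha k}<g_{s+k}$. Until a leading block is completed, $f(S_t)\ge g_t$. Hence a leading block exists, and we consider the first one. We have $f(S_t)\ge g_t$ for $t\le s$, and $f(S_t)=f(S_s)\ge g_s$ for $s<t<s+k$. By (5), these steps alone cost more than $\sum_tw_tg_t$. $\square$

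**Theorem 3.** *For the constant schedule and $T\ge2$,*
$$\Lambda(w)\ge\sqrt{\alpha(2T-3-\log T)}-2\log T-2\alpha. \tag{6}$$
*For every schedule with all $T$ weights in $[1,M]$,*
$$\Lambda(w)\le\sqrt{2\alpha T(1+\log M)}+2\alpha+1. \tag{7}$$
*In particular, for fixed $\alpha$, continual rewards have $\Lambda=\sqrt{2\alpha T}+O(\log T)$.*

*Proof of (6).* Scale the loss so that $C=1$, and assume $L_T>0$. For $0\le s<T$, put
$$F_s=\sum_{t=s+1}^TL_t,\qquad k_s=\left\lceil\frac{\log(T/L_s)}{\alpha}\right\rceil,\qquad v_s=\log\frac{T^2}{F_s}+2\alpha.$$
Since $F_s\le TL_s\le T$, we have $v_s>0$ and $k_s+1\le v_s/\alpha$.

If $k_s\le T$, then (1) and (4) give
$$F_s\le(k_s-1)L_s+Te^{-\alpha k_s}\le k_sL_s.$$
If $k_s>T$, the bound $F_s\le k_sL_s$ is immediate. So for $1\le s<T$ we have $F_{s-1}=L_s+F_s\ge(1+1/k_s)F_s$, and hence
$$v_s-v_{s-1}\ge\log\Big(1+\frac1{k_s}\Big)\ge\frac1{k_s+1}\ge\frac{\alpha}{v_s}.$$

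This gives $v_s^2-v_{s-1}^2\ge\alpha$, so $v_s^2\ge\alpha s$. Squaring $v_{s-1}\le v_s-\alpha/v_s$ now gives the stronger bound
$$v_s^2-v_{s-1}^2\ge2\alpha-\frac{\alpha^2}{v_s^2}\ge2\alpha-\frac\alpha s.$$
Summing yields $v_{T-1}^2\ge\alpha(2T-3-\log T)$. As $v_{T-1}=\log(1/L_T)+2\log T+2\alpha$, this is (6).

*Proof of (7).* Put $\mu=1+\log M$, $a=\sqrt{2\alpha\mu}$ and $c=2\alpha+1$. Let $g_0=1$ and $g_t=e^{-a\sqrt t-c}$ for $t\ge1$. By Lemma 4 it suffices to verify (5). Comparison with an integral gives
$$\sum_{t>n}e^{-a\sqrt t}\le\frac{2(a\sqrt n+1)}{a^2}\,e^{-a\sqrt n}. \tag{8}$$

Suppose $e^{-\alpha k}<g_{s+k}$, and put $r=a/(2\sqrt{s+k})$. Since $a\sqrt{s+k}/\alpha=\mu/r$, the supposition says
$$k>\frac\mu r+2+\frac1\alpha. \tag{9}$$
In particular, $e^{-rk}\le e^{-\mu}\le1/M$.

Concavity of the square root gives $g_{s+u}\le g_se^{-ru}$ for $1\le u\le k$. Using this, and (8) with $n=s+k$,
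$$\sum_{u=1}^{k-1}g_{s+u}\le g_s\,\frac{1-e^{-rk}}r,\qquad \sum_{u\ge k}g_{s+u}\le g_se^{-rk}\Big(\frac1r+1+\frac1\alpha\Big).$$
Also $(M-1)e^{-rk}\le1-1/M\le\log M$. Therefore, by (9),
$$\sum_{u=1}^{k-1}g_{s+u}+M\sum_{u\ge k}g_{s+u}\le g_s\Big(\frac\mu r+1+\frac1\alpha\Big)<(k-1)g_s.$$
Since the weights lie in $[1,M]$, we conclude that
$$\sum_{u\ge k}w_{s+u}g_{s+u}<\sum_{u=1}^{k-1}(g_s-g_{s+u})\le\sum_{u=1}^{k-1}w_{s+u}(g_s-g_{s+u}),$$
which is (5). $\square$

### 3.2 Consequences of the Theory

**Choosing the horizon:** By Corollary 1, any horizon $T\ge k(1+\log(1/\epsilon))$ secures a fraction $1-\epsilon$ of the best $k$-step gain. By Theorem 3, guaranteeing the error $Ce^{-\alpha k}$ requires a horizon asymptotic to $\alpha k^2/2$. A terminal reward needs only $k$ steps.

**Which substitution matters:** Suppose (4) holds for entropy, with $C$, $\alpha$ and the number of labels fixed. Since $1-\max_ib_i\le H(\mathbf b)$, it also holds for the 0-1 loss. By Theorem 3 and Fano's inequality, a continual optimum for the 0-1 reward ends with expected entropy at most $e^{-(1-o(1))\sqrt{2\alpha T}}$. By (7), paying the exact negative entropy at every step guarantees no better leading exponent. In this regime, the loss comes from summing over time, and a finer approximation of entropy cannot remove it.

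**Keeping per-step feedback:** These results concern the objective, and leave open which reward is learned faster. The predictor can be trained at every step whichever reward drives the sensing policy. One can also pay the sensing policy the *change* in its prediction reward, as in potential-based shaping [15]. Without discounting, these payments telescope to the terminal objective.

### 3.3 Connection to Existing Literature

Theorem 1 resembles the classical guarantee that $T$ greedy steps obtain a fraction $1-(1-1/k)^T$ of the best $k$-element value of a monotone submodular function [14]. We borrow the idea of concatenating a policy with an optimal one from Streeter and Golovin [18] and Golovin and Krause [9]. Their analyses use diminishing returns to extract one good action from the concatenation. Ours uses optimality for the continual reward. This removes the structural assumption, at a cost of exactly $k-1$ steps in the exponent.

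With submodularity, Theorem 2 improves on the greedy constant $1-1/e$ and asymptotically doubles the rate at which the shortfall decays. It concerns an exact optimizer, so it is consistent with the hardness of beating $1-1/e$ in polynomial time [7].

## 4 Pulsed Reward Schedules

The previous section suggests putting more weight on later predictions. We show that doing so gradually achieves little. It is better to alternate long stretches of light rewards with short bursts of heavy ones, because the agent can complete a slow investigation cheaply during each light stretch.

For large $M$, put
$$\eta=\frac1{\log M},\qquad\lambda=\log(\eta M),\qquad k_j=\left\lceil\frac{j\lambda+\log T}{\alpha}\right\rceil.$$
Phase $j\ge1$ of the *pulsed schedule* consists of $k_j$ steps of weight $1$ followed by $\lceil\eta k_j\rceil$ steps of weight $M$. We use as many complete phases as fit in $T$ steps, and give any remaining steps weight $1$.

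**Theorem 4.** *Fix $\alpha>0$.*

*(a) Every nondecreasing schedule with weights in $[1,M]$ has*
$$\Lambda(w)\le\sqrt{2\alpha T}+\log M+2\alpha+1.$$

*(b) If $M\to\infty$ and $\log M=o(T)$, the pulsed schedule has*
$$\Lambda(w)=(1+o(1))\sqrt{2\alpha T\log M}.$$
*It is asymptotically optimal among all schedules with weights in $[1,M]$.*

*Proof.* (a) Set $w_0=w_1$, $g_0=1$ and
$$g_t=\frac{w_1}{w_t}\,e^{-\sqrt{2\alpha t}-2\alpha-1}\qquad(1\le t\le T).$$
If $e^{-\alpha k}<g_{s+k}$, then $k-1>(\sqrt{2\alpha s}+1)/\alpha$. By (8) with $a=\sqrt{2\alpha}$,
$$\sum_{t>s}w_tg_t\le w_sg_s\,\frac{\sqrt{2\alpha s}+1}{\alpha}<(k-1)w_sg_s\le g_s\sum_{u=1}^{k-1}w_{s+u}.$$
Lemma 4 gives the claim.

(b) Scale so that $C=1$. Let $\epsilon_j$ be the loss of an optimal policy at the end of phase $j$, with $\epsilon_0=L_0\le1$. Apply (1) at the start of phase $j$ with $k=k_j$. Keeping only that phase's heavy steps on the left gives
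$$M\lceil\eta k_j\rceil\,\epsilon_j\le k_j\epsilon_{j-1}+MTe^{-\alpha k_j}.$$
Hence $\epsilon_j\le e^{-\lambda}\epsilon_{j-1}+e^{-j\lambda}$, and by induction $\epsilon_j\le(j+1)e^{-j\lambda}$.

The first $J$ phases have total length
$$(1+\eta)\,\frac{\lambda J(J+1)}{2\alpha}+O(J\log T).$$
Since $\eta\to0$ and $\lambda\sim\log M=o(T)$, the number of complete phases is $J\sim\sqrt{2\alpha T/\lambda}$. As $L_T\le\epsilon_J$,
$$\Lambda(w)\ge J\lambda-\log(J+1)=(1-o(1))\sqrt{2\alpha T\log M}.$$
Inequality (7) is the matching upper bound for every schedule. $\square$

In the regime of (b), the bound in (a) is of strictly smaller order. Inequality (7) also shows that an exponent linear in $T$ requires weights spanning a range exponential in $T$.

## 5 Examples

Secret sharing gave us exact constants, but the losses do not depend on it. This section exhibits them in two elementary models.

### 5.1 Sensor Selection

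Let $y$ be uniform on $\{-1,+1\}$, with the 0-1 loss. Sensor $\mathsf N$ reports $y$, flipped with probability $\nu\in(0,1/2)$. Sensor $\mathsf R$ reveals $y$ with probability $1/m$, where $m\ge2$ is an integer, and otherwise returns a null observation.

Using only $\mathsf N$, the Bhattacharyya bound gives (4) with $C=1/2$ and $e^{-\alpha}=2\sqrt{\nu(1-\nu)}$.

**Proposition 1.** *Every continual optimum has*
$$L_T\ge\tfrac12\,\nu^m(1-1/m)^T.$$

*Proof.* Until $\mathsf R$ reveals $y$, the belief is determined up to symmetry by the absolute value $n$ of the sum of the readings of $\mathsf N$. Its loss is $\ell(n)=\nu^n/(\nu^n+(1-\nu)^n)$. Let $P$ be the transition kernel of $n$ under $\mathsf N$. For $n\ge1$, Bayes' rule gives
$$P(n,n-1)\,\ell(n-1)=(1-\nu)\ell(n),\qquad P(n,n+1)\,\ell(n+1)=\nu\,\ell(n). \tag{10}$$
In particular, $P\ell=\ell$ for $n\ge1$.

Let $V_h$ be the optimal cost with $h$ steps left, so $V_0=0$. The costs of the two actions are
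$$Q_h^{\mathsf N}=P(\ell+V_{h-1}),\qquad Q_h^{\mathsf R}=(1-1/m)(\ell+V_{h-1}).$$
Set $Q_0^{\mathsf N}=Q_0^{\mathsf R}=0$ and $A_h=Q_h^{\mathsf R}-Q_h^{\mathsf N}$. Then $V_h=Q_h^{\mathsf R}-(A_h)_+$ and $PQ_h^{\mathsf R}=(1-1/m)Q_h^{\mathsf N}$. For $n\ge1$ and $h\ge1$, it follows that
$$Q_h^{\mathsf N}=\ell+(1-1/m)Q_{h-1}^{\mathsf N}-P(A_{h-1})_+,$$
$$Q_h^{\mathsf R}\le(1-1/m)(\ell+Q_{h-1}^{\mathsf N}).$$
Subtracting,
$$A_h\le-\ell/m+P(A_{h-1})_+\qquad(n\ge1). \tag{11}$$
At $n=0$, the inequalities $V_{h-1}\le V_h\le Q_h^{\mathsf N}$ give $A_h(0)\le\ell(0)$.

We prove by induction on $h$ that $A_h(n)_+\le\ell(n)(1-n/m)_+$. It holds for $h=0$ and for $n=0$. For $n\ge1$, equations (10) and (11) and the induction hypothesis give
$$\frac{A_h(n)}{\ell(n)}\le-\frac1m+(1-\nu)\Big(1-\frac{n-1}m\Big)_++\nu\Big(1-\frac{n+1}m\Big)_+.$$
The right side is at most $1-n/m$ for $n<m$, and is negative for $n\ge m$. This completes the induction. It also shows that $\mathsf R$ is the only optimal action when $n\ge m$.

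Draw each sensor's successive readings in advance. With probability $\nu^m(1-1/m)^T$, the first $m$ readings of $\mathsf N$ are wrong and the first $T$ readings of $\mathsf R$ are null. On this event an optimal policy uses $\mathsf N$ at most $m$ times. Its final prediction is then wrong, or is a fair guess if it never used $\mathsf N$. $\square$

For $m=\lceil\sqrt T\rceil$, Proposition 1 and Theorem 3 give $L_T=e^{-\Theta(\sqrt T)}$. For fixed $m$, the exponential decay rate is at most $-\log(1-1/m)$, however accurate $\mathsf N$ is. Thus adding a sensor that almost never works can make the optimal agent's final error exponentially larger. A confident agent prefers that sensor because it might overturn the current prediction at once, whereas $\mathsf N$ needs many readings to do so.

### 5.2 Discrete Attention

Let the target be an image of independent fair binary pixels, and let the loss be entropy. Each action reveals a fixed set of pixels. The loss is then proportional to the number of unseen pixels, so the problem is submodular and adaptivity gives no advantage.

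For $T\ge2$, take two families $B$ and $O$ of $T$ glimpses each. Define a distribution over a pixel's memberships as follows. The pixel lies in one uniformly chosen glimpse of $O$. Independently, draw $\Theta\sim\mathrm{Beta}(T-1,2)$, and let each glimpse of $B$ miss the pixel independently with probability $\Theta$. All membership patterns have rational probabilities, so a finite image realizes them in exactly these proportions.

After $b$ glimpses from $B$ and $o$ from $O$, the unseen fraction is
$$\Big(1-\frac oT\Big)\mathbb E\,\Theta^b=\Big(1-\frac oT\Big)\frac{T(T-1)}{(T+b)(T+b-1)}.$$
This is the function of Lemma 3 for the profile of Theorem 2 with $k=T$. Playing $B$ is therefore a continual optimum. With $T=12$, the episode length used in [17], it sees $35/46$ of an image that twelve other glimpses reveal completely.

## 6 Related Work

Belief-dependent rewards and their piecewise linear approximations were introduced by Araya-López et al. [1]. Satsangi et al. [17] quantify the error of prediction rewards, and Lauri and Oliehoek [12] extend prediction rewards to teams. Those bounds compare different rewards paid at the same times, whereas ours compare the same reward paid at different times.

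Karayev et al. [10] learn recognition policies by maximizing the area under a performance curve. A recent survey of active feature acquisition notes that intermediate rewards can encourage myopic behaviour [19], and Cui et al. [6] optimize selection schedules for a cumulative cost in online active learning. We know of no earlier sharp bounds on the terminal loss of an area-optimal sensing policy.

Work on min-sum set cover [8, 18] approximates the area objective. Doubling converts fixed-deadline algorithms into interruptible ones [16]. Both construct a policy, whereas we analyse the policy that a given reward selects.

The closest analogue of Theorem 3 is due to Bubeck, Munos and Stoltz [3], who show that small cumulative regret in a bandit forces large simple regret. There, exploration is costly because the arm played also earns the reward. Here, sensing and prediction are chosen separately, and the conflict comes entirely from the order in which information arrives. Classical active hypothesis testing [4] and analyses of greedy information maximization [5] study policies designed for a final decision or for one-step gain.

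## 7 Conclusions & Future Work

We determined the worst-case terminal cost of continual prediction rewards for a fixed hidden state. A constant-factor increase in horizon recovers any fixed fraction below one of the optimal gain, and open-loop submodular sensing keeps three quarters with no increase. Exponentially small errors can require a quadratically longer horizon, and pulsed weights give the asymptotically best improvement within a large prescribed range.

Two questions remain open. One is the sharp constant in Theorem 2 for adaptive policies under adaptive submodularity. The other is what survives when the hidden state changes slowly, since Property 2 then fails.
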